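# When does valid multiple imputation exist under complex sampling?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rubin's variance estimator can be biased in complex surveys, and a common response is to look for a better imputation model. We determine when any imputation procedure can succeed. We consider weighted totals of bounded variables under stratified multistage sampling with independent primary units and bounded weights. One item is missing at random at the population level, with response probabilities bounded away from zero and one. Validity means nominal coverage under local alternatives, with intervals of root-$n$ length. For any imputation model, valid procedures exist locally for all finite-dimensional families of analyses if and only if a convex order holds between the design information of respondents and of nonrespondents. When it fails, no form of model selection or model averaging makes Rubin's rules valid. For categorical covariates and an unrestricted model, we construct a hot deck that is valid for all these totals at once whenever any procedure is. For element sampling with categorical covariates, we also determine when validity is compatible with full efficiency.

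***Key words:*** Convex order, Informative sampling, Item nonresponse, Model uncertainty, Proper imputation.

## 1 Introduction

Multiple imputation (Rubin, 1987) allows a survey agency to treat item nonresponse once, on behalf of all users. The agency releases several completed files. Each user applies a complete-data survey estimator to them and pools the results by a fixed rule. The same files must therefore serve many analyses.

Difficulties with this programme are well documented. Meng (1994) studied the mismatch between imputer and analyst. Kott (1995), Binder and Sun (1996) and Kim et al. (2006) examined the problems caused by complex designs. Seaman et al. (2012) justified Rubin's variance for weighted linear regression when the weights enter the imputation model suitably. However, conditioning on the weights can cause bias when missingness at random holds only in the population (Berg et al., 2016). For that setting, Kim and Yang (2017) proposed imputation based on the pseudo likelihood estimator, and Goh and Kim (2018) added Bayesian model averaging. Their results concern the parameter of the imputation model. Other authors change the variance formula (Robins and Wang, 2000; Xie and Meng, 2017; Yu et al., 2026), or use single imputation with a special variance estimator (An et al., 2026; Dagdoug and Haziza, 2026). To our knowledge, it has remained open whether a sufficiently good imputer can always make the unmodified rules valid.

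In this paper, we show that the answer is no and find the exact boundary. We assume independent primary units, bounded weights and analyses, and population-level missingness at random with response probabilities bounded away from zero and one. The condition is simplest for element sampling with an unrestricted model. Given the covariates, *the weights of the nonrespondents must be at least as dispersed, in convex order, as the regression of the weight on the outcome among respondents.*

Necessity applies to every imputation procedure, with no linearity or normality assumption, and requires validity at only one confidence level. Sufficiency in general is a local statement about finite-dimensional families of analyses. For categorical covariates, we also give one data-driven procedure that serves all bounded analyses.

Section 2 describes the framework and Section 3 the procedure. Section 4 states the theorems, Section 5 gives examples, and Section 6 concludes. Proofs are in the Appendix.

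## 2 Basic setup

The sample has a fixed number of strata. Stratum $s$ contains $n_s$ primary sampling units (PSUs), $n=\sum_s n_s$, and the ratios $n_s/n$ stay fixed as $n\to\infty$. PSUs are independent, and identically distributed within strata. This is the usual with-replacement description of a multistage design.

PSU $i$ carries its stratum label and a finite, possibly empty, list of records $(w_{ij},x_{ij},\delta_{ij},y_{ij})$. Here $w$ is the sampling weight, $x$ and $y$ take values in Borel subsets of Euclidean spaces, and $y$ is observed only if $\delta=1$. Everything else is observed. Let $P$ be the law of a PSU, with strata mixed in the proportions $n_s/n$.

For a variable $a$ attached to records, possibly depending on the whole PSU, put $t_i(a)=\sum_j w_{ij}a_{ij}$ and
$$
Q_n(a)=\frac1n\sum_i t_i(a),\qquad
U_n(a,a')=\frac1n\sum_s\frac{n_s}{n_s-1}\sum_{i\in s}\{t_i(a)-\bar t_s(a)\}\{t_i(a')-\bar t_s(a')\}, \tag{1}
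$$
where $\bar t_s$ is the stratum average. We abbreviate $U_n(a,a)$ to $U_n(a)$, and likewise for other bilinear forms. The finite measure $Q(a)=E\,Q_n(a)$ is the population distribution up to scale, and $Q(\cdot\mid\cdot)$ denotes conditional expectation under it.

*Element sampling* means one stratum and at most one record per PSU. It covers unequal probability sampling with replacement. It also covers Poisson sampling, with each population unit regarded as a PSU that is empty unless selected.

An *analysis* is a bounded Borel function $g(x,y)$. Its estimand is the scaled total $\mu(g)=Q(g)$. With complete data, the analyst reports $Q_n(g)$ with variance estimate $U_n(g)/n$.

As in Goh and Kim (2018), we assume population-level missingness at random: under $Q$, $y$ and $\delta$ are independent given $x$. Let $f(\cdot\mid x)$ be the law of $y$ given $x$. Put $\psi(x)=Q(\delta\mid x)$, $m_g(x)=Q(g\mid x,\delta=1)$ and $e_g=g-m_g$. Then $\mu(g)=Q(m_g)$ is identified. Define
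$$
\varphi_g=m_g+\delta e_g/\psi,\qquad V(g,g')=E\,\mathrm{cov}\{t(\varphi_g),t(\varphi_{g'})\mid\text{stratum}\}. \tag{2}
$$
The function $\varphi_g$ is the augmented inverse probability weighted score of Robins et al. (1994).

An *imputation procedure* is any randomized rule that turns the observed data into $M=M_n\ge2$ completed files, leaving observed values unchanged. A superscript $(m)$ indicates evaluation on file $m$. Rubin's rules are
$$
\hat\mu_{\rm MI}(g)=\frac1M\sum_m Q_n^{(m)}(g),\qquad T(g)=\bar U(g)+(1+M^{-1})B(g), \tag{3}
$$
where $\bar U=M^{-1}\sum_mU_n^{(m)}$ and $B(g)=n(M-1)^{-1}\sum_m\{Q_n^{(m)}(g)-\hat\mu_{\rm MI}(g)\}^2$. Rubin's interval is $\hat\mu_{\rm MI}\pm q(T/n)^{1/2}$. Here $q$ is the $1-\alpha/2$ quantile of the $t$ distribution with $\nu=(M-1)[T/\{(1+M^{-1})B\}]^2$ degrees of freedom, and $\nu=\infty$ if $B=0$.

We describe the imputer's model by the directions in which it is uncertain. Let $\mathcal U$ be a linear space of bounded functions of the observed part of a PSU, each with mean zero in every stratum. These are the scores allowed by the model. Let $\mathcal T$ be the closure of $\mathcal U$ in $L^2(P)$. The model is *unrestricted* if $\mathcal U$ contains all such functions. An imputer who averages over a full regression model and its submodels has the scores of the full model.

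For $u\in\mathcal U$, let $P_{n,u}$ multiply the law of the observed part of each PSU by $1+n^{-1/2}u$. The missing values are distributed so that missingness at random still holds. Differentiating $Q(m_g)$ shows that the resulting estimand satisfies
$$
\sqrt n\{\mu_{n,u}(g)-\mu(g)\}\to Q(u\varphi_g). \tag{4}
$$

**Definition 1.** A procedure is *$\alpha$-valid* on a space $\mathcal G$ of analyses if the following hold for each $g\in\mathcal G$.

(a) If $V(g)>0$, then for every $u\in\mathcal U$ the $P_{n,u}$-probability that Rubin's interval covers $\mu_{n,u}(g)$ has lower limit at least $1-\alpha$.

(b) There is $L<\infty$ such that $\limsup_nE_{n,u}\min\{k,T(g)^{1/2}\}\le L$ for all $k>0$ and $u\in\mathcal U$.

It is *exact* if (b) holds and the coverage in (a) converges to $1-\alpha$ for every $\alpha$.

Condition (a) excludes procedures that work only by guessing $P$. Condition (b) requires asymptotic expected length of order $n^{-1/2}$, with an arbitrary constant.

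## 3 Proposed method

If $h$ depends only on $x$, its estimate is the same in every file. Rubin's estimate of the covariance between $g$ and $h$ is then $\bar U(g,h)$ alone, and no between-imputation variation can correct it. We therefore calibrate the imputed values to these covariances as well as to the totals. Calibration of imputed values to totals is familiar from Beaumont (2005) and Chauvet et al. (2011).

In this section $x$ takes finitely many values, called cells, and $c$ is a bound on the total weight of a PSU. Divide each cell into bins according to the value of $y$. A bin is *occupied* if it contains a respondent. Write $1_x$ and $1_b$ for the indicators of cell $x$ and bin $b$, and fix $\kappa\ge0$.

1. (Estimation) Let $\hat\psi$ and $\hat m_g$ be the weighted response rate and weighted respondent mean in each cell. Put $\hat e_g=g-\hat m_g$, $\hat\varphi_g=\hat m_g+\delta\hat e_g/\hat\psi$, and
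$$\tilde\mu(g)=Q_n(\delta g/\hat\psi),\qquad \tilde V(g,g')=U_n(\hat\varphi_g,\hat\varphi_{g'}).$$

2. (Calibration) Assign each nonrespondent to an occupied bin of its cell. With a star denoting evaluation on this assignment, let
$$
\Delta=\sum_b|Q_n^*(1_b)-\tilde\mu(1_b)|+\sum_{b,x}|U_n^*(1_b,1_x)-\tilde V(1_b,1_x)|. \tag{5}
$$
Each term is the absolute value of an affine function of the assignment indicators. Minimize $\Delta$ over fractional assignments, which is a linear program. Draw a *base assignment*, independently across nonrespondents, from the optimal fractions. From now on, stars and $\Delta$ refer to the base assignment.

3. (Perturbation) Let $\mathcal S$ be the space of functions taking a constant value $g_b$ on each occupied bin. On $\mathcal S$ define
$$
F(g)=\tilde V(\hat e_g)+\kappa\tilde\mu(\hat e_g^2)-U_n^*(\hat e_g),\qquad \|g\|_n^2=\tilde\mu(g^2)+n^{-1/4}\sum_bg_b^2. \tag{6}
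$$
Diagonalize $F$ in a $\|\cdot\|_n$-orthonormal basis, and write $F=F_+-F_-$ according to the signs of the eigenvalues. Draw independent centred Gaussian linear functionals on $\mathcal S$: $\zeta_0$ with variance $\kappa\tilde\mu(\hat e_g^2)$, and $\zeta_1,\dots,\zeta_M$ with variance $F_+(g)$. The target for bin $b$ in file $m$ is
$$\tau_{mb}=\tilde\mu(1_b)+n^{-1/2}(\zeta_0+\zeta_m)(1_b).$$

4. (Imputation) For each $m$, start from the base assignment. While some bin containing a nonrespondent has $Q_n(1_b)>\tau_{mb}+c/n$, move one of its nonrespondents to a bin of the same cell that is below target. Then give each nonrespondent the value of a donor from its bin, drawn independently with probability proportional to weight.

If a cell has no respondent, impute arbitrarily. Analysts apply (3) without modification.

## 4 Main results

We use the following assumptions. The third is needed only for Theorems 2 and 3.

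**Assumption 1.** The weights are positive, $t_i(1)\le c$, and $Q(1)>0$.

**Assumption 2.** For some $c_0>0$, $c_0\le\psi(x)\le1-c_0$.

**Assumption 3.** The covariate takes finitely many values, each of positive $Q$-measure. In the proposed method, $M\to\infty$, the number of bins is $K=O(\log n)$, and the partitions are nested in $n$ and generate the Borel sets.

For a bounded vector $h(x)\in\mathbb R^d$, let
$$\Omega_i=t_i(h)-E\{t_i(h)\mid\text{stratum}\},$$
and attach this vector to every record of PSU $i$. Put
$$
\omega_j(x)=Q(\Omega\mid x,\delta=j),\qquad r(x,y)=Q(\Omega\mid x,y,\delta=1)-\omega_1(x),\qquad v=\Omega-\omega_0(x).
$$
We say that $h$ satisfies the *convex order condition* if, for $Q$-almost every $x$,
$$
Q\{\Psi(r)\mid x,\delta=1\}\le Q\{\Psi(v)\mid x,\delta=0\}\quad\text{for all convex }\Psi:\mathbb R^d\to\mathbb R. \tag{7}
$$
Both sides depend only on the law of the observed data.

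**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Fix a model $\mathcal U$ and $\alpha\in(0,1)$. The following are equivalent.*

*(i) For every finite-dimensional space $\mathcal G$ of analyses, some procedure is $\alpha$-valid on $\mathcal G$.*

*(ii) For every such $\mathcal G$, some procedure is exact on $\mathcal G$.*

*(iii) Condition (7) holds for every bounded vector $h(x)$ for which all components of $\Omega$ lie in $\mathcal T$.*

*The procedures in (i) and (ii) may depend on $P$, $\mathcal U$ and $\mathcal G$.*

The proof is in Appendix B. When (iii) fails, there is a finite list of analyses such that every procedure with root-$n$ intervals undercovers for some linear combination of them, under some local alternative. This is so even if the imputer receives the list in advance.

By Jensen's inequality, (7) holds if $r=0$. It also holds if $\delta$ is independent of $(\Omega,y)$ given $x$. Failure therefore requires the design to be related to both the outcome and the response.

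Under element sampling, $\Omega=wh(x)-Q(h)$ on each record. Write $\bar w_j(x)=Q(w\mid x,\delta=j)$. At every $x$ with $h(x)\ne0$, condition (7) is equivalent to
$$
\mathrm{Law}\{Q(w\mid x,y,\delta=1)-\bar w_1\mid x,\delta=1\}\ \le_{\rm cx}\ \mathrm{Law}\{w-\bar w_0\mid x,\delta=0\}, \tag{8}
$$
where $\le_{\rm cx}$ is the convex order and the laws are under $Q$. Hence (iii) is equivalent to (8) holding almost everywhere, provided $\Omega\in\mathcal T$ for one nowhere vanishing scalar $h$.

**Remark 1.** Suppose that $\mathcal G$ is spanned by vectors $h(x)$ and $g(x,y)$, that $Q(e_ge_g^{\rm T})$ is nonsingular, and that $h$ satisfies (7). Then knowledge of $P$ is unnecessary. By Lemmas 1 and 3 in the Appendix, it suffices to have an estimator equal to $Q_n(\varphi_g)+o_p(n^{-1/2})$ and a consistent estimator of $V$ on $\mathcal G$, however these were obtained.

Even when (7) holds, imputing from a good estimate of the population model is not enough.

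**Corollary 1.** *Under Assumptions 1 and 2, let $h$ be scalar with $\Omega\in\mathcal T$ and $Q(r^2)>0$. Suppose that, given the data and a random fit $f^{(m)}$, the missing values of file $m$ are drawn independently from $f^{(m)}(\cdot\mid x)$. Suppose also that*
$$M^{-1}\sum_mQ_n\{\|f^{(m)}(\cdot\mid x)-f(\cdot\mid x)\|_{\rm TV}\}\to0$$
*in probability. Then the procedure is not $\alpha$-valid on the span of $h$ and $r$, for any $\alpha$.*

The imputation step of Goh and Kim (2018) has this form whenever its fits are consistent in this sense. The corollary concerns totals, and makes no claim about their regression parameter.

The next theorem shows that, with categorical covariates, one set of files can serve all analyses.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and that the vector of cell indicators satisfies (7). Put $V_\kappa(g)=V(g)+\kappa Q(e_g^2)$. For the proposed method, every analysis $g$ and every score $u$ of the unrestricted model, we have under $P_{n,u}$*
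$$
\sqrt n\{\hat\mu_{\rm MI}(g)-\mu_{n,u}(g)\}\xrightarrow{\mathcal L}\mathcal N\{0,V_\kappa(g)\},\qquad T(g)=V_\kappa(g)+J_n(g)+o_p(1),
$$
*where $0\le J_n(g)\le C_g$ for a constant $C_g$. If $\kappa\ge c$, then $J_n(g)=o_p(1)$. Hence the method is $\alpha$-valid on the space of all analyses for every $\alpha$ and every $\kappa\ge0$, and it is exact if $\kappa\ge c$.*

The proof is in Appendix C. Together with Theorem 1, it shows that in the unrestricted model the proposed method is valid for all analyses whenever any procedure is.

With $\kappa=0$, the point estimator attains the variance $V$ but the interval may be conservative. With $\kappa\ge c$, the interval is exact but the variance is larger. Call a procedure *fully efficient* if, for every analysis $g$,
$$\hat\mu_{\rm MI}(g)=Q_n(\varphi_g)+o_p(n^{-1/2}),\qquad T(g)=V(g)+o_p(1).$$

**Theorem 3.** *Under element sampling and Assumptions 1–3, a fully efficient procedure exists if and only if every cell satisfies (8) and*
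$$
Q\big[\{w-\psi(\bar w_0-\bar w_1)\}e_g^2\mid x,\delta=1\big]\ge0\quad\text{for all analyses }g. \tag{9}
$$
*In that case the proposed method with $\kappa=0$ is fully efficient.*

The proof is in Appendix D.

## 5 Examples

**Three regimes.** Consider element sampling with finitely many cells, a constant response rate $\psi$ and an unrestricted model. Let $y$ be binary with mean $1/2$ in each cell. Suppose that, unknown to the imputer, $w=a(y)k_\delta$ with $a(0)\ne a(1)$. Thus $k_0<k_1$ means that units who will not respond are oversampled.

The two laws in (8) are those of $k_1\{a(y)-\bar a\}$ and $k_0\{a(y)-\bar a\}$, where $\bar a=\{a(0)+a(1)\}/2$. So (8) holds exactly when $k_0\ge k_1$. Since $e_g^2$ is constant within cells, (9) reduces to $k_1\ge\psi(k_0-k_1)$. The theorems give the following classification.

| Design | What is possible for all analyses at once |
|---|---|
| $k_0/k_1<1$ | No valid procedure exists |
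| $1\le k_0/k_1\le1+1/\psi$ | A fully efficient procedure exists |
| $k_0/k_1>1+1/\psi$ | An exact procedure exists, but none is fully efficient |

**Logistic regression.** Consider element sampling with binary $y$, arbitrary covariates and a logistic model for $f$. Let
$$\lambda(x)=Q(w\mid x,y=1,\delta=1)-Q(w\mid x,y=0,\delta=1).$$
Suppose that $|\lambda|$ is bounded away from zero, and take $h=1/\lambda$. Multiplying the observed-data law by $1+n^{-1/2}\Omega$ changes the log odds of $y$ by $n^{-1/2}+O(n^{-1})$, uniformly in $x$. Thus $\Omega$ is the score of a path along which only the intercept of $f$ moves.

If the intercept is unknown and the model restricts nothing except $f$, then $\Omega\in\mathcal T$, and (8) is the necessary and sufficient condition in Theorem 1. When (8) fails, even knowing the correct variables and their slopes does not permit valid imputation.

**Clustering with equal weights.** Take a simple random sample of households of size one or two, with all members included, one cell and an unrestricted model. For $h=1$, $\Omega$ is proportional to centred household size. If nonresponse occurs only in two-person households, then $v=0$ for every nonrespondent. A procedure valid for all analyses therefore exists if and only if $y$ is independent of household size among respondents.

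## 6 Concluding remarks

Under population-level missingness at random, a failure of Rubin's rules need not reflect a poor imputation model. The completed files must display certain covariances, and (7) states exactly when the records of the nonrespondents can carry them. When they cannot, the agency must supply outside information, restrict the supported analyses, or change the weights or the combining rule.

The results are asymptotic and concern one incomplete item, totals of bounded variables and independent PSUs in finitely many strata. The impossibility theorem does not give a numerical size for the undercoverage, and we have not studied the finite-sample behaviour of the proposed method. General missingness patterns and designs with many small strata remain open.

## Appendix

Unless stated otherwise, stochastic orders refer to $P$, and $C$ denotes a constant that may change. By the Cauchy–Schwarz inequality, $t_i(a)^2\le c\,t_i(a^2)$. Since $U_n^{1/2}$ is a seminorm,
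$$
U_n(a)\le\max_s\frac{n_s}{n_s-1}\,c\,Q_n(a^2),\qquad |U_n(a)-U_n(a')|\le C\,[Q_n\{(a-a')^2\}]^{1/2}, \tag{A1}
$$
the second for uniformly bounded $a$ and $a'$.

For bounded $u$, the log likelihood ratio of $P_{n,u}$ is $n^{-1/2}\sum_iu_i-E(u^2)/2+o_p(1)$. These laws are therefore contiguous to the law under $P$, and Le Cam's third lemma applies (van der Vaart, 1998, Theorem 6.6).

We also use the theorem of Strassen (1965) in the measurable form of Leskelä and Vihola (2017, Theorem 1.3). If two probability kernels into $\mathbb R^d$ have finite first moments and satisfy $\pi_x\le_{\rm cx}\pi'_x$ for every $x$, then there is a kernel giving, for each $x$, a pair $(r',v')$ with marginals $\pi_x,\pi'_x$ and $E(v'\mid r')=r'$.

### A. Three lemmas

Assumptions 1 and 2 are in force throughout.

**Lemma 1.** *Let $h(x)$ be a bounded vector and $g$ an analysis.*

*(a) $V(g,h)=Q(\delta\Omega g)+Q\{(1-\delta)(\omega_0+r)g\}$.*

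*(b) Uniformly over completions, $U_n(g,h)=Q_n(\Omega g)+O_p(n^{-1/2})\sup|g|$.*

*(c) If (7) holds, there is a kernel for imputing each missing value from its $(x,v)$ such that the population measure $Q^\circ$ of the completed PSUs satisfies $Q^\circ(g)=\mu(g)$ and $Q^\circ(\Omega g)=V(g,h)$ for all $g$.*

*Proof.* (a) We have $V(g,h)=Q(\Omega\varphi_g)$ and
$$\varphi_g=\delta g+(1-\delta)m_g+\delta(\psi^{-1}-1)e_g.$$
The second term contributes $Q\{(1-\delta)\omega_0g\}$. Since $r$ and $e_g$ have mean zero under $f$, the third contributes $Q\{(1-\psi)Q(rg\mid x,\delta=1)\}=Q\{(1-\delta)rg\}$.

(b) In $nU_n(g,h)$, the coefficient of $t_i(g)$ is $n_s(n_s-1)^{-1}\{t_i(h)-\bar t_s(h)\}$. It does not depend on the completion, and it equals $\Omega_i+O_p(n^{-1/2})$ uniformly in $i$.

(c) Apply Strassen's theorem to the two laws in (7). Given $x$, draw $y$ from $f$, and then draw $v'$ from its conditional law given $r'=r(x,y)$. Then $v'$ has the law of $v$ given $(x,\delta=0)$, and $E(v'\mid x,y)=r(x,y)$. Impute from the conditional law of $y$ given $x$ and $v'=v$. Under $Q^\circ$, nonrespondents then have $y\sim f$ and $Q^\circ(v\mid x,y,\delta=0)=r$. Now apply (a). $\square$

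The next lemma gives necessity. Its averaging step is borrowed from a standard proof of Hájek's convolution theorem (van der Vaart, 1998, Chapter 8).

**Lemma 2.** *Let $h\in\mathbb R^d$ be such that $\Sigma=E(\Omega\Omega^{\rm T})$ is nonsingular and the components of $\Omega$ lie in $\mathcal T$. Let $g_0,\dots,g_d$ be analyses. Suppose that a procedure satisfies, for some $\gamma>0$,*
$$
\sum_{l=1}^d\{\bar U(g_l,h_l)-V(g_l,h_l)\}+\hat\mu_{\rm MI}(g_0)-\mu(g_0)\le-\gamma+o_p(1). \tag{A2}
$$
*Then it is not $\alpha$-valid on the span of $h_1,\dots,h_d,g_0,\dots,g_d$.*

*Proof.* Suppose that it is. Put $h_0=h_1$, $Z_n=n^{-1/2}\sum_i\Omega_i$ and $\beta_l=\Sigma^{-1}V(g_l,h)$. Let $Y_n$ collect $D=\hat\mu_{\rm MI}(g_0)-\mu(g_0)$ and, for $0\le l\le d$,
$$
R_l=\sqrt n\{\hat\mu_{\rm MI}(g_l)-\mu(g_l)\}-\beta_l^{\rm T}Z_n,\qquad S_l=T(g_l)^{1/2},\qquad G_l=\bar U(g_l,h_l).
$$
Regard $R_l$ as a point of $[-\infty,\infty]$. The variables $D$ and $G_l$ are bounded, and $S_l$ is tight by Definition 1(b). Along a subsequence, $(Z_n,Y_n)$ therefore converges in law to some $(Z,Y)$, whose coordinates we denote by the same letters. Since $D=n^{-1/2}(R_0+\beta_0^{\rm T}Z_n)$ before the limit, $Y$ lies almost surely in the closed set defined by
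$$
\sum_{l=1}^d\{G_l-V(g_l,h_l)\}+D\le-\gamma,\qquad \frac{D}{1+|R_0|}=0. \tag{A3}
$$

*Step 1: local alternatives.* For $\theta\in\mathbb R^d$, put $u_\theta=\theta^{\rm T}\Sigma^{-1}\Omega$. By Le Cam's third lemma, the limit under $P_{n,u_\theta}$ has $Z\sim\mathcal N(\theta,\Sigma)$, and the conditional law of $Y$ given $Z$ does not depend on $\theta$. Put $\xi=Z-\theta$ and $\xi_0=\xi_1$.

Consider the analysis $h_l+\varepsilon g_l$ for small $\varepsilon>0$. By (4), its scaled estimation error converges to $\xi_l+\varepsilon\beta_l^{\rm T}\xi+\varepsilon R_l$. Because $h_l$ is never imputed, its Rubin variance converges to
$$
T_\varepsilon=\sigma^2+2\varepsilon G_l+\varepsilon^2S_l^2\ge\sigma^2/2+\varepsilon^2S_l^2,\qquad \sigma^2=V(h_l)>0.
$$
Let $z=\Phi^{-1}(1-\alpha/2)$. The $t$ quantile satisfies $q\le z+c_\alpha/\nu$ for all $\nu\ge1$, and $1/\nu\le(1+M^{-1})B/T$. Also $(1+M^{-1})B(h_l+\varepsilon g_l)\le\varepsilon^2S_l^2$. So the scaled half-width is bounded by a statistic converging to
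$$H_\varepsilon=zT_\varepsilon^{1/2}+c_\alpha\varepsilon^2S_l^2T_\varepsilon^{-1/2}.$$
We claim that, for every $\theta$,
$$
\mathrm{pr}_\theta(|\xi_l+\varepsilon\beta_l^{\rm T}\xi+\varepsilon R_l|\le H_\varepsilon)\ge1-\alpha,\qquad E_\theta S_l\le L. \tag{A4}
$$
Choose $u\in\mathcal U$ with $\|u-u_\theta\|_2\le\eta$. The Hellinger bound for product measures gives $\limsup_n\|P_{n,u}-P_{n,u_\theta}\|_{\rm TV}\le\eta$. By (4), the two scaled estimands differ by at most $C\eta$ in the limit. Validity and the portmanteau theorem give the first inequality with $H_\varepsilon+C\eta$ and $1-\alpha-\eta$. They also give $E_\theta\min(k,S_l)\le L+k\eta$. Letting $\eta\to0$ and then $k\to\infty$ proves (A4).

*Step 2: averaging.* Let $\theta$ be uniform on $[-k,k]^d$. As $k\to\infty$, the total variation distance tends to zero between the law of $(\xi,Z)$ and the product of $\mathcal N(0,\Sigma)$ with the uniform law on this cube. Since $Y$ is generated from $Z$ by a fixed kernel, the law of $(\xi,Y)$ is also within $o(1)$ of a product law.

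These laws are tight by (A4), so take a weak limit point. Under it, $\xi\sim\mathcal N(0,\Sigma)$ is independent of $Y$. Relations (A3) and (A4) persist, by the portmanteau theorem and Fatou's lemma.

*Step 3: expansion in $\varepsilon$.* The variance of $\xi_l+\varepsilon\beta_l^{\rm T}\xi$ is $\sigma_\varepsilon^2=\sigma^2+2\varepsilon V(g_l,h_l)+O(\varepsilon^2)$. Shifting a centred normal variable cannot increase the probability of a symmetric interval. Conditioning on $Y$ in (A4) therefore gives
$$
1-\alpha\le E\big[1(|R_l|<\infty)\{2\Phi(H_\varepsilon/\sigma_\varepsilon)-1\}\big].
$$
Letting $\varepsilon\to0$ shows that $R_l$ is finite almost surely. In particular, $D=0$ by (A3).

Next, $|H_\varepsilon-z\sigma|\le C\varepsilon(1+S_l)$, and $S_l$ is integrable. Subtract $1-\alpha$, divide by $\varepsilon$ and use dominated convergence to obtain
$$0\le2z\Phi'(z)\sigma^{-2}\{EG_l-V(g_l,h_l)\}.$$
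Hence $EG_l\ge V(g_l,h_l)$ for every $l$. Taking expectations in (A3) gives $0\le-\gamma$, a contradiction. $\square$

**Lemma 3.** *Let $h(x)$ and $g(x,y)$ be bounded vectors with $Q(e_ge_g^{\rm T})$ nonsingular. Let*
$$\tilde\mu=\mu(g)+n^{-1}\sum_i\chi_i+o_p(n^{-1/2})$$
*be an estimator, where $\chi$ is a square integrable function of the observed PSU, centred in each stratum, with $E(\chi u)=Q(u\varphi_g)$ for $u\in\mathcal U$. Let $\tilde V\succeq0$ consistently estimate the covariance matrix of $(\Omega,\chi)$. Suppose that some random completion satisfies $Q_n^\circ(g)\to\mu(g)$ and $U_n^\circ(g,h)\to E(\chi\Omega^{\rm T})$ in probability. Then a procedure using only the data, $\tilde\mu$ and $\tilde V$ is exact on the span of $h$ and $g$.*

*Proof.* Choose a base completion within $1/n$ of the infimum of
$$|Q_n^*(g)-\tilde\mu|+|U_n^*(g,h)-\tilde V_{gh}|.$$
By hypothesis, this quantity is $o_p(1)$. Near-minimizers of Borel criteria can be chosen universally measurably (Bertsekas and Shreve, 1978, Proposition 7.50).

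Put $\kappa=2c^2\sup|g|^2$. By (A1), $B^*=\tilde V_{gg}+\kappa I-U_n^*(g,g)\succeq0$. Take $M=n$, draw independently $\zeta_0\sim\mathcal N(0,\kappa I)$ and $\zeta_m\sim\mathcal N(0,B^*)$, and set $\tau_m=\tilde\mu+n^{-1/2}(\zeta_0+\zeta_m)$. Choose file $m$ within $1/n$ of the infimum of
$$
\sqrt n\,|Q_n^{(m)}(g)-\tau_m|+Q_n\{1(y^{(m)}\ne y^*)\}. \tag{A5}
$$

We show that these infima are $o_p(1)$ uniformly in $m$. Fix $\varepsilon\in(0,1)$. Independently with probability $\varepsilon$, replace each imputed value of the base file by a draw from $(1+\eta^{\rm T}e_g)f(dy\mid x)$, which is a probability law for small $|\eta|$. The conditional mean of the new total is
$$
Q_n^*(g)+\varepsilon\big[Q_n\{(1-\delta)m_g\}-Q_n^*\{(1-\delta)g\}+\Gamma_n\eta\big],
$$
where $\Gamma_n=Q_n\{(1-\delta)Q(e_ge_g^{\rm T}\mid x)\}$ has a positive definite limit. The first two terms in brackets differ by $o_p(1)$, and $\max_m|\tau_m-Q_n^*(g)|=o_p(1)$. So the mean equals $\tau_m$ for some $\eta_m$ with $\max_m|\eta_m|=o_p(1)$. The conditional variance is at most $C\varepsilon/n$, so the conditional expectation of (A5) is at most $C\sqrt\varepsilon$. With probability tending to one, every infimum is therefore at most $C\sqrt\varepsilon$. Since $\varepsilon$ is arbitrary, the claim follows.

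By (A1) and (A5), $\bar U=U_n^*+o_p(1)$. The between-imputation matrix for $g$ is $B^*+o_p(1)$, and $\sqrt n\{\hat\mu_{\rm MI}(g)-\tilde\mu\}=\zeta_0+o_p(1)$. Rubin's covariance matrix for $(h,g)$ thus converges to $\mathrm{cov}(\Omega,\chi)+\mathrm{diag}(0,\kappa I)$, where the first term is the joint covariance matrix. By (4) and Le Cam's third lemma, the scaled estimation error under each $P_{n,u}$ is asymptotically centred normal with the same covariance. Since $\nu\to\infty$, the procedure is exact. $\square$

### B. Proofs of Theorem 1 and Corollary 1

Clearly (ii) implies (i).

*(i) implies (iii).* Suppose that (7) fails for some $h$ as in (iii). We may assume that $\Sigma$ is nonsingular. Indeed, $\Omega$ is a linear function of a maximal linearly independent subvector, and linear maps preserve convex order.

On a compact set, a convex function on $\mathbb R^d$ is a uniform limit of maxima of finitely many affine functions with rational coefficients. There are countably many such maxima. Hence one of them, $\Psi(v)=\max_k(a_k^{\rm T}v+b_k)$, violates (7) on a set $\mathcal A$ of covariate values of positive measure. By missingness at random,
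$$\gamma=Q\big[(1-\delta)1_{\mathcal A}\{\Psi(r)-\Psi(v)\}\big]>0.$$

For $x\in\mathcal A$, let $a(x,y)$ and $b(x,y)$ be the coefficients of the first affine function attaining the maximum at $r(x,y)$. Set both to zero for $x\notin\mathcal A$. For every value of $y$,
$$a^{\rm T}r+b=1_{\mathcal A}\Psi(r),\qquad a^{\rm T}v+b\le1_{\mathcal A}\Psi(v).$$
Let $g_1,\dots,g_d$ be the components of $a$, and let $g_0=b-a^{\rm T}\omega_0$. Apply Lemma 1(a) and (b), with the law of large numbers for the respondents. Uniformly over completions,
$$
\begin{aligned}
&\sum_{l=1}^d\{U_n(g_l,h_l)-V(g_l,h_l)\}+Q_n(g_0)-\mu(g_0)\\
&\quad=Q_n\{(1-\delta)(a^{\rm T}v+b)\}-Q\{(1-\delta)(a^{\rm T}r+b)\}+o_p(1)\\
&\quad\le Q_n\{(1-\delta)1_{\mathcal A}\Psi(v)\}-Q\{(1-\delta)1_{\mathcal A}\Psi(r)\}+o_p(1)=-\gamma+o_p(1).
\end{aligned}
$$
Averaging over files shows that every procedure satisfies (A2). By Lemma 2, (i) fails.

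*(iii) implies (ii).* Let $\mathcal G_0$ be the subspace of $\mathcal G$ on which $e_g=0$ almost everywhere. Restrict all completions to the set of full measure on which these identities hold. The auxiliary draws in Lemmas 1 and 3 respect this restriction almost surely. We may then regard a basis $h$ of $\mathcal G_0$ as a function of $x$. Extend it by a vector $g$ to a basis of $\mathcal G$, so that $Q(e_ge_g^{\rm T})$ is nonsingular.

After a linear change of basis, write $h=(h',h'')$ and $\Omega=(\Omega',\Omega'')$. Here the components of $\Omega'$ lie in $\mathcal T$, and no nontrivial combination of the components of $\Omega''$ does. Let $A$ be the residual of $\Omega''$ after projection on $\mathcal T$. Then $A$ is centred in each stratum and orthogonal to $\mathcal T$, and $E(A\Omega''^{\rm T})=E(AA^{\rm T})$ is nonsingular.

Let $Q^\circ$ be given by Lemma 1(c) for $h'$, or by imputation from $f$ if $h'$ is empty. Define
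$$
\chi=t(\varphi_g)-E\{t(\varphi_g)\mid\text{stratum}\}+\{Q^\circ(g\Omega''^{\rm T})-V(g,h'')\}\{E(AA^{\rm T})\}^{-1}A,
$$
omitting the last term if $h''$ is empty. Then $E(\chi u)=Q(u\varphi_g)$ for $u\in\mathcal U$, and $E(\chi\Omega^{\rm T})=Q^\circ(g\Omega^{\rm T})$. By Lemma 1(b), the latter is the limit of $U_n^\circ(g,h)$. Lemma 3 applies with $\tilde\mu=\mu(g)+n^{-1}\sum_i\chi_i$ and with $\tilde V$ equal to the true covariance matrix. This proves Theorem 1. $\square$

For Corollary 1, recall that $r$ has mean zero under $f$. Given the data and $f^{(m)}$, the variable $Q_n^{(m)}\{(1-\delta)\Omega r\}$ has variance $O(1/n)$ and absolute mean at most $CQ_n(\|f^{(m)}-f\|_{\rm TV})$. Its average over $m$ is therefore $o_p(1)$. By Lemma 1(a) and (b),
$$\bar U(r,h)-V(r,h)\to-Q\{(1-\delta)r^2\}<0$$
in probability. Apply Lemma 2 with $g_1=r$ and $g_0=0$. $\square$

### C. Proof of Theorem 2

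Put $\epsilon_n=K^2n^{-1/2}$. We work on the event, of probability tending to one, that the cell totals, $\hat\psi$ and $1-\hat\psi$ exceed half their limits.

*Step 1: the base assignment.* Each of $\tilde\mu(1_b)$ and $\tilde V(1_b,1_{b'})$ is a Lipschitz function of a fixed number of stratum averages of bounded variables, with constants independent of the bins. Taking first absolute moments and summing gives
$$
\sum_b|\tilde\mu(1_b)-\mu(1_b)|+\sum_{b,b'}|\tilde V(1_b,1_{b'})-V(1_b,1_{b'})|=O_p(\epsilon_n). \tag{C1}
$$
The same moment bound, together with (C1) and Lemma 1(b), shows that the completion of Lemma 1(c) has discrepancy (5) of order $O_p(\epsilon_n)$.

That completion may use unoccupied bins. Since $\tilde\mu(1_b)=0$ for these bins, the mass placed in them is at most the discrepancy. Moving it to occupied bins multiplies the discrepancy by at most a constant. The linear program therefore has value $O_p(\epsilon_n)$. Drawing from its solution adds $O_p(Kn^{-1/2})$. Hence $\Delta=O_p(\epsilon_n)$, and we may assume that $\Delta\le n^{-1/4}$.

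*Step 2: the form $F$.* For $g\in\mathcal S$, we have $\tilde\mu(\hat e_g^2)\le\|g\|_n^2$ and $\max\hat e_g^2\le4n^{1/4}\|g\|_n^2$. By (A1), $\tilde V(\hat e_g)\le C\|g\|_n^2$ and
$$
U_n^*(\hat e_g)\le\{1+O(n^{-1})\}\,c\,\{\tilde\mu(\hat e_g^2)+4\Delta n^{1/4}\|g\|_n^2\}.
$$
Thus $F_\pm(g)\le C\|g\|_n^2$. If $\kappa\ge c$, the same bound gives $F_-(g)\le o_p(1)\|g\|_n^2$ uniformly on $\mathcal S$.

Functions of $x$ lie in the null space of $F$, so every $\zeta_m$, including $\zeta_0$, vanishes on them. The targets in each cell therefore add up to the cell total.

*Step 3: reaching the targets.* Let $E'$ denote expectation given the data and the base assignment. In the imputation step, a bin that gives up a record stays above its target. A bin that receives one never exceeds its target by more than $c/n$. So each record moves at most once, and the total mass $\rho_m$ that is moved satisfies
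$$E'\rho_m\le\Delta+CKn^{-1/2}.$$

Write $X_b=(\zeta_0+\zeta_m)(1_b)$ and $p_b=\tilde\mu(1_b)$. Then $X_b$ is conditionally normal with variance at most $C(p_b+n^{-1/4})$. At termination, a bin either exceeds its target by at most $c/n$ or holds only respondents. In the second case its total is $\hat\psi p_b$, and its excess is at most
$$n^{-1/2}|X_b|\,1\{|X_b|>\sqrt n(1-\hat\psi)p_b\}.$$
If $p_b\le n^{-1/4}$, the second moment of this expression is at most $Cn^{-5/4}$. Otherwise it is at most $Cn^{-2}E'X_b^4/p_b^2\le Cn^{-2}$. Total excess equals total deficit, so
$$
nE'\Big\{\sum_b|Q_n^{(m)}(1_b)-\tau_{mb}|\Big\}^2\le CK^2n^{-1/4}\to0. \tag{C2}
$$

*Step 4: donors.* Fix an analysis $g$, and let $\hat g\in\mathcal S$ be its weighted respondent mean within bins. Then $\tilde\mu(\hat g)=\tilde\mu(g)$, $\hat m_{\hat g}=\hat m_g$ and $\|\hat g\|_n\le C$.

The function $\hat g$ is the $L^2(\tilde\mu)$ projection of $g$ on $\mathcal S$. For a step function $g'$ on any fixed partition of the sequence, and large $n$,
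$$\tilde\mu\{(g-\hat g)^2\}\le\tilde\mu\{(g-g')^2\}=Q\{(g-g')^2\}+o_p(1).$$
Such functions are dense in $L^2(Q)$, so $\tilde\mu\{(g-\hat g)^2\}=o_p(1)$.

The respondents contribute zero to $Q_n^{(m)}(g-\hat g)$. Given the final bins, the nonrespondents contribute independent centred terms. Therefore
$$
nE'\{Q_n^{(m)}(g-\hat g)\}^2\le cE'Q_n^{(m)}\{(g-\hat g)^2\}\le c\tilde\mu\{(g-\hat g)^2\}+C(\Delta+E'\rho_m)=o_p(1).
$$
With (C2) and (A1), this gives, uniformly in $m$,
$$
E'\big[\sqrt n\{Q_n^{(m)}(g)-\tilde\mu(g)\}-\zeta_0(\hat g)-\zeta_m(\hat g)\big]^2=o_p(1),\qquad E'|U_n^{(m)}(g)-U_n^*(\hat g)|=o_p(1).
$$

*Step 5: pooling.* Since $M\to\infty$,
$$
\sqrt n\{\hat\mu_{\rm MI}(g)-\tilde\mu(g)\}=\zeta_0(\hat g)+o_p(1),\quad B(g)=F_+(\hat g)+o_p(1),\quad \bar U(g)=U_n^*(\hat g)+o_p(1).
$$
Decompose $\hat g=\hat m_g+\hat e_{\hat g}$. The forms $U_n^*$ and $\tilde V$ agree on $\hat m_g$, and their cross terms differ by $O(\Delta)$. By (6),
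$$U_n^*(\hat g)=\tilde V(\hat g)+\kappa\tilde\mu(\hat e_{\hat g}^2)-F(\hat g)+o_p(1).$$
Step 4, (A1) and the law of large numbers give $\tilde V(\hat g)\to V(g)$ and $\tilde\mu(\hat e_{\hat g}^2)\to Q(e_g^2)$ in probability. Hence
$$T(g)=V_\kappa(g)+F_-(\hat g)+o_p(1).$$
Take $J_n(g)=F_-(\hat g)$ on the events considered and zero elsewhere. Step 2 gives its stated properties.

Finally, $\tilde\mu(g)=Q_n(m_g)+Q_n(\delta e_g/\hat\psi)=Q_n(\varphi_g)+o_p(n^{-1/2})$. The variable $\zeta_0(\hat g)$ is conditionally centred normal, with variance converging to $\kappa Q(e_g^2)$. The central limit theorem, (4) and Le Cam's third lemma give the limit law under $P_{n,u}$. Contiguity transfers the expansion of $T(g)$. $\square$

### D. Proof of Theorem 3

Let $e=e_g$. Under element sampling, $U_n(a,a')=n(n-1)^{-1}\{Q_n(waa')-Q_n(a)Q_n(a')\}$. Every completion therefore satisfies, for any $a$,
$$
U_n(a)=U_n(a^2,1)+\frac n{n-1}\{Q_n(a^2)Q_n(1)-Q_n(a)^2\}. \tag{D1}
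$$
Also $V(e^2,1)+Q(e^2)Q(1)=Q(w\varphi_{e^2})$. With $W(x)=Q(we^2\mid x,\delta=1)$, direct calculation gives
$$V(e)=Q(W/\psi),\qquad Q(w\varphi_{e^2})=Q\{W+(1-\psi)(\bar w_0-\bar w_1)m_{e^2}\}.$$
Hence
$$
V(e)-Q(w\varphi_{e^2})=Q\Big(\frac{1-\psi}{\psi}\,Q\big[\{w-\psi(\bar w_0-\bar w_1)\}e^2\mid x,\delta=1\big]\Big). \tag{D2}
$$

Suppose that a procedure is fully efficient. By (4) and Le Cam's third lemma, it is valid in the unrestricted model, so Theorem 1 gives (8). By polarization, $\bar U(e^2,1)\to V(e^2,1)$, because the constant analysis has no between-imputation variation. Moreover, $\hat\mu_{\rm MI}(e^2)\to Q(e^2)$ and
$$M^{-1}\sum_mQ_n^{(m)}(e)^2\le\hat\mu_{\rm MI}(e)^2+T(e)/n=o_p(1).$$
Averaging (D1) over files gives $\bar U(e)\to Q(w\varphi_{e^2})$ in probability. Since $\bar U(e)\le T(e)\to V(e)$, expression (D2) is nonnegative. Taking $g$ supported in one cell gives (9).

Conversely, suppose that (8) and (9) hold, and take $\kappa=0$. Theorem 2 applies. Let $g\in\mathcal S$ have $\max_b|g_b|\le1$, and extend it by zero to unoccupied bins. By (C1), $\sup|\hat e_g-e_g|=O_p(\epsilon_n)$. Using (C1), (D1) and $\Delta=O_p(\epsilon_n)$, we obtain, uniformly in such $g$,
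$$
\tilde V(\hat e_g)=V(e_g)+O_p(\epsilon_n),\qquad U_n^*(\hat e_g)\le Q(w\varphi_{e_g^2})+O_p(\epsilon_n).
$$
By (9), (D2) and homogeneity, uniformly on $\mathcal S$,
$$F(g)\ge-O_p(\epsilon_n)\max_bg_b^2\ge-O_p(\epsilon_nn^{1/4})\|g\|_n^2.$$
Thus $F_-(\hat g)=o_p(1)$ for every analysis $g$. Since $\zeta_0=0$, Step 5 of Appendix C shows that the method is fully efficient. $\square$
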